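# A Sharp Smoothness Threshold for Residual QQ Plots in Regression Models with Semicontinuous Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Residuals for semicontinuous outcomes are built to be uniform under the correct model, and a straight QQ plot is then read as evidence that the model is right. We determine when this converse can hold. Suppose that the probability of zero is strictly monotone in a continuous covariate, and that the truth differs from the model by a discrepancy of smoothness $s>0$. We construct a single non-randomized residual that is uniform if and only if the model is correct. It is increasing in the outcome, is arbitrarily close to the residual of Yang (2024), and comes from a raw residual of Hölder smoothness $r$ for every $r<s+1$. This threshold is sharp. Under a density condition on the covariates, for any finite collection of raw residuals of smoothness $s+1$, some wrong model of smoothness $s$ gives each of them exactly its null distribution. For a fully specified model, a known covariate density and Hölder alternatives, we also find the minimax detection exponent of the best single QQ plot at every $r>1$, both for a Kolmogorov–Smirnov band and for arbitrary tests. Both exponents fall to zero at $r=s+1$.

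## 1 Introduction

Insurance claims, medical spending and rainfall are either zero or a positive amount on a continuous scale. Such outcomes are usually related to covariates through Tobit, Tweedie or two-part models. Checking these models is difficult, because the atom at zero destroys the uniformity of the Cox–Snell residual $F(Y|\mathbf X)$ (Cox and Snell, 1968).

Dunn and Smyth (1996) restore uniformity by adding noise. Yang (2024) observed that noise is unnecessary. A continuous covariate makes $F(Y|\mathbf X)$ a continuous variable, so a second probability integral transform makes it uniform. That paper establishes the null behavior of the resulting residuals, and shows by simulation that their QQ plot bends under several kinds of misspecification.

An analyst who sees a straight plot needs the converse, namely that uniform residuals imply a correct model. For the ordinary probability integral transform this is false, since errors at different covariate values can cancel (Hamill, 2001; Gneiting et al., 2007; Gneiting and Resin, 2023). Simultaneous envelopes (Säilynoja et al., 2022; Warton, 2023) calibrate the plot but cannot undo the cancellation.

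Consistent tests take other routes. Some use the joint empirical process of outcomes and covariates (Andrews, 1997). Others draw a random direction, which detects any one fixed alternative with probability one (Bierens, 1990; Cuesta-Albertos et al., 2007). A direction can also be learned from part of the sample (Janková et al., 2020). None of this tells us whether one fixed residual can detect all alternatives at once. Interleaving the digits of $\mathbf X$ and $Y$ would do so, but the result is discontinuous on a dense set. The question is whether a residual can do it while responding smoothly and monotonically to the outcome.

We show that the answer depends on whether the residual is rougher than the misspecification. Throughout, the probability of zero is strictly monotone in a continuous covariate. Consider discrepancies of smoothness $s$ and raw residuals of smoothness $r$, as defined in Section 2.

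- If $r<s+1$, one QQ plot detects every such discrepancy. The same transformation works for every model (Theorem 2.1).
- If $r\ge s+1$ and the covariates satisfy a density condition, no finite number of QQ plots does (Theorem 2.2).
- For a fully specified null distribution with that density condition, we obtain the minimax detection exponents against Hölder alternatives, optimized over the residual (Theorem 3.1).

The closest mathematical precedent is the theory of superpositions. Continuous inner functions suffice to represent all continuous functions (Kolmogorov, 1957), whereas continuously differentiable ones do not (Vitushkin and Henkin, 1967). Our problem is dual to that one and has a threshold at every level of smoothness. The construction borrows frequency multiplexing from signal transmission, and its iteration resembles that of Nash (1954). The impossibility proof uses a compactness argument of a kind familiar from sums of ridge functions and additive models (Boman, 1984; Breiman and Friedman, 1985). The testing bounds use Ingster's chi-squared method (Ingster and Suslina, 2003).

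Section 2 constructs the residuals and states the threshold. Section 3 gives the detection rates, and Section 4 concludes. Assumptions and proofs are collected in the appendix.

## 2 Residuals That Are Uniform Only Under the Correct Model

Let $\mathbf X=(X_1,\dots,X_d)$, $d\ge1$. The model to be checked is
$$F(y|\mathbf x)=p_0(\mathbf x)+\{1-p_0(\mathbf x)\}G(y|\mathbf x),\qquad y\ge0,$$
where $G$ is continuous and strictly increasing. We assume that $p_0$ is strictly monotone in a continuous covariate $X_1$ (Assumption A.1). The other covariates may be of any type and are recoded to lie in $[0,1]$. Put
$$V=F(Y|\mathbf X),\qquad U=(p_0(\mathbf X),X_2,\dots,X_d),\qquad Z=(V,U).$$
Then $Z$ is a one-to-one recoding of $(\mathbf X,Y)$. Zeros lie on the surface $v=u_1$, and positive outcomes lie in $u_1<v<1$. Under the model, $V$ is conditionally distributed as the maximum of $U_1$ and a uniform variable.

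We measure smoothness in the coordinates $z=(v,u)$. Wherever the model is infinitely differentiable, with $\partial_yF>0$ and $\partial_{x_1}p_0\neq0$, this is locally equivalent to smoothness in $(\mathbf x,y)$. For $a=k+\gamma$, with $k$ an integer and $0<\gamma\le1$, the norm $\|g\|_{C^a}$ is the largest of the sup norms of the derivatives of order at most $k$ and the $\gamma$-Hölder constants of those of order $k$.

Let $P$ be the law of $Z$ under the model and $Q$ its true law. They have the same covariate distribution. A *raw residual* is a statistic $S=\Theta(Z)$. Its *residual* is
$$R=H(S),\qquad H(t)=P(S\le t).$$
Yang's residual corresponds to $\Theta(v,u)=v$.

It is easy to see why this choice misses some alternatives. Add $w(u)g'(v)$ to the density of the positive part, where $w$ and $g$ are small smooth functions with small supports and $\int w=0$. Neither the law of $U$ nor that of $V$ changes.

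To prevent such cancellation, we let each feature of the distribution modulate a small oscillation with its own frequency. Fix a countable family in $C_c^\infty((0,1)\times\mathbb R^d)$ that is uniformly dense among continuous functions of compact support. List it as $\phi_1,\phi_2,\dots$, with each member occurring infinitely often. Define
$$\Theta_0=v,\qquad \Theta_k=\Theta_{k-1}+\frac{\alpha_k}{\lambda_k}\,\phi_k\sin(\lambda_k\Theta_{k-1}),\qquad \Theta=\lim_k\Theta_k, \tag{1}$$
where $\alpha_k=\lambda_k^{-s}\log\lambda_k$ and the frequencies $\lambda_k$ increase rapidly.

### 2.1 Theoretical Properties

Let $\tau_\delta$ be translation by $\delta\mathbf e$, where $\mathbf e=(1,1,0,\dots,0)$. This moves $v$ and $u_1$ together, so zeros remain zeros. Write $\|\cdot\|$ for the total variation norm, and let $K=\lfloor s\rfloor+1$. We call $\mu=Q-P$ *$s$-smooth* if
$$\|(\tau_\delta-I)^K\{\chi(v)\mu\}\|=O(\delta^s)\quad\text{as }\delta\downarrow0,\quad\text{for every }\chi\in C_c^\infty(0,1). \tag{2}$$
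This is an integrated condition in a single direction. It does not require a bounded likelihood ratio, and it allows both the zero part and the positive part to be wrong. A compactly supported $C^s$ density is $s$-smooth. Densities of bounded variation, which may jump, are $s$-smooth for all $s\le1$.

**Theorem 2.1.** *Fix $d$, $s>0$, $r_0\in(1,s+1)$ and $\delta_0\in(0,1/4)$. The frequencies in (1) can be chosen so that $\Theta\in C^r$ for every $r<s+1$, $\|\Theta-v\|_{C^{r_0}}\le\delta_0$, and the following hold for every model satisfying Assumption A.1.*

*(i) $S=\Theta(Z)$ is strictly increasing in $Y$, and $R$ is uniform under $P$.*

*(ii) Each $\phi$ in the list has a cutoff $\chi_\phi\in C_c^\infty(0,1)$ such that, whenever $Q-P$ is $s$-smooth,*
$$\int\phi\,d(Q-P)=-\lim_{k\to\infty,\ \phi_k=\phi}\ \frac2{\alpha_k}\,(\mathrm E_Q-\mathrm E_P)\{\chi_\phi(S)\cos(\lambda_kS)\}. \tag{3}$$

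*(iii) If $Q-P$ is $s$-smooth, then $R$ is uniform under $Q$ if and only if $Q=P$.*

*With $\alpha_k=1/\log\lambda_k$ instead, one obtains a continuously differentiable $\Theta$ for which (i)–(iii) hold for all $s\in(0,1)$ simultaneously. Its value and first derivatives are within $\delta_0$ of those of $v$.*

By (3), the one-dimensional law of $S$ determines the entire true conditional distribution. Moreover, if $H_0$ is the null distribution function of $V$, then $R$ differs from Yang's residual $H_0(V)$ by at most $\sup_t\{H_0(t+2\delta_0)-H_0(t)\}$. This bound tends to zero with $\delta_0$.

The smoothness in Theorem 2.1 cannot be raised to $s+1$, however many plots are used. The next result uses Assumption A.2, under which $U$ has a bounded density that is bounded below on an open cube $\mathcal U$.

**Theorem 2.2.** *Let Assumptions A.1 and A.2 hold, and let $s>0$. Let $S_1,\dots,S_m$ be real statistics of one observation, which may use external noise when $Y=0$. Suppose that they are $C^{s+1}$ functions of $z$ on a common nonempty open set $O\subset\{u_1<v<1,\ u\in\mathcal U\}$.*

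*Then there is an infinite-dimensional space of functions $\nu\in C^s$, compactly supported in $O$, with the following property. For all small $t$, $dQ=dP+t\nu\,dz$ is a probability law with the same covariate distribution and conditional probability of zero as $P$, and each $S_j$ has exactly the same distribution under $Q$ as under $P$.*

No monotonicity is assumed here. For infinitely differentiable models, the theorem covers the Pearson, deviance, Cox–Snell, Dunn–Smyth and Yang residuals together. Since the space is infinite-dimensional, $Q\ne P$ can also be made to preserve the expectations of finitely many further integrable functions, such as the likelihood equations.

Thus the number of QQ plots needed to exclude all $s$-smooth discrepancies is one when $r<s+1$ and is infinite when $r\ge s+1$.

### 2.2 Fitted Models

For $\Theta$ in Theorem 2.1, let $q(t,u)$ solve $\Theta(q,u)=t$. Under the model, $P(S\le t|U=u)=q(t,u)\,1\{u_1\le q(t,u)\}$. Given an i.i.d. sample and an estimate $\hat{\boldsymbol\beta}$, compute $\hat Z_i=(\hat V_i,\hat U_i)$ from the fitted model and set
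$$\hat R_i=\hat H\{\Theta(\hat Z_i)\},\qquad \hat H(t)=\frac1n\sum_{j=1}^nq(t,\hat U_j)\,1\{\hat p_0(\mathbf X_j)\le q(t,\hat U_j)\}.$$
For $\Theta=v$ this is Yang's formula. The covariate distribution need not be known.

**Corollary 2.1.** *Suppose that $F(y|\mathbf x,\boldsymbol\beta)$ is continuous in $\boldsymbol\beta$ and that $\hat{\boldsymbol\beta}\to\boldsymbol\beta^*$ in probability. Suppose also that the model at $\boldsymbol\beta^*$ satisfies Assumption A.1 and has an $s$-smooth discrepancy from the truth. Then the empirical distribution of the $\hat R_i$ converges weakly in probability. Its limit is uniform if and only if $F(\cdot|\cdot,\boldsymbol\beta^*)$ is the true conditional distribution.*

## 3 Detection Rates

We next ask how small a misspecification the best QQ plot can reveal. Here $P$ is fully specified, as when a predictive distribution is evaluated on new data from a known covariate population.

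Let $\Omega=\{u_1<v<1,\ (u_2,\dots,u_d)\in[0,1]^{d-1}\}$, where $u_1$ ranges over $\mathbb R$. Fix $L>0$ and $M\ge2$. Let $\mathcal Q(\varepsilon)$ consist of the laws $Q$ such that:

- $Q$ has the covariate distribution of $P$;
- on $\Omega$, $Q-P$ has a density $\nu$ with $\|\nu\|_{C^s(\Omega)}\le L$;
- $\|Q-P\|\ge\varepsilon$.

The zero part may be wrong. Its discrepancy has density $\nu_0(u)=-\int_{u_1}^1\nu(v,u)\,dv$. The admissible raw residuals are
$$\mathcal S_r=\{\Theta:[0,1]^{d+1}\to\mathbb R:\ \|\Theta\|_{C^r}\le M,\ \partial_v\Theta\ge1/M\}.$$

Call $\varepsilon_n$ *detectable* if there are $\Theta_n\in\mathcal S_r$ and tests based only on $\Theta_n(Z_1),\dots,\Theta_n(Z_n)$ whose size tends to zero and whose power tends to one uniformly over $\mathcal Q(\varepsilon_n)$. This covers every way of reading the plot. Call $\varepsilon_n$ *detectable by a band* if the tests can be taken to reject when $\sup_t|H_n(t)-H(t)|>c_n$, where $H_n$ is the empirical distribution function of the raw residuals.

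**Theorem 3.1.** *Let Assumptions A.1 and A.2 hold, and let $s>0$ and $D=d+1$.*

*(i) For $1<r<s+1$, put*
$$\kappa=\max\Big\{D,\ \frac{s+d/2}{s+1-r}\Big\},$$
$$\gamma_{\rm all}=\frac{s}{2s+D/2+d+2(r-1)\kappa},\qquad \gamma_{\rm band}=\frac{s}{2s+d+2r\kappa}.$$
*Then $n^{-\gamma}$ is detectable if $0<\gamma<\gamma_{\rm all}$ and is not detectable if $\gamma>\gamma_{\rm all}$. The same holds for detection by a band, with $\gamma_{\rm band}$. In both cases detection is achieved with $\|\Theta_n-v\|_{C^r}\to0$.*

*(ii) For $r\ge s+1$, there is $\varepsilon_0>0$ such that every $\Theta\in\mathcal S_r$ has exactly its null distribution under some $Q\in\mathcal Q(\varepsilon_0)$.*

The classical exponent for testing a $D$-dimensional density from the full data is $s/(2s+D/2)$ (Ingster and Suslina, 2003; Arias-Castro et al., 2018). A QQ plot pays two further costs. The term $d$ comes from averaging over the covariates. The term $2(r-1)\kappa$ arises because a smooth residual can carry only small oscillations.

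The two expressions in $\kappa$ have different sources. The carrier frequency must be high enough to give each covariate cell its own channel. It must also be too high for a smooth alternative to imitate.

**Table 1.** Exponents for $d=1$ and $s=2$. The classical full-data exponent is $2/5$.

| $r$ | $\downarrow1$ | $1.5$ | $2$ | $2.5$ | $\ge3$ |
|---|---|---|---|---|---|
| Any test of the plot | $1/3$ | $1/4$ | $2/11$ | $2/21$ | $0$ |
| Band | $2/9$ | $2/11$ | $2/15$ | $1/15$ | $0$ |

## 4 Conclusions

Under Assumption A.1, an arbitrarily small monotone change to Yang's residual makes uniformity equivalent to correctness among $s$-smooth discrepancies. Under Assumption A.2 as well, this is possible exactly when the raw residual is allowed to have smoothness below $s+1$. The proofs also apply to continuous outcomes, on taking $U=\mathbf X$ and $\mathbf e=(1,0,\dots,0)$. The same threshold therefore governs ordinary probability integral transform plots.

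Theorem 2.1 is an identification result and gives no rate. The residuals that achieve the rates in Theorem 3.1 depend on $n$, $r$ and $s$, and that theorem determines exponents only, for a specified null. The lower bounds concern residuals that are fixed functions of one observation. They do not cover residuals learned from the outcomes or plots against covariates. The small exponents for large $d$ give a quantitative reason to use such tools alongside the QQ plot.

## Appendix A Proofs

**Assumption A.1.** The covariates $X_2,\dots,X_d$ lie in $[0,1]$, and the conditional law of $X_1$ given them has no atoms. The function $p_0$ takes values in $(0,1)$ and is strictly monotone in $x_1$. Each $G(\cdot|\mathbf x)$ is a continuous, strictly increasing distribution function on $[0,\infty)$ with $G(0|\mathbf x)=0$.

**Assumption A.2.** $U$ has a bounded density, which is bounded away from zero on an open cube $\mathcal U\subset(0,1)^d$.

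We use three standard facts about Hölder spaces on compact convex sets (Hörmander, 1976, Appendix A). First, for $a>1$,
$$\|g\circ\Phi\|_{C^a}\le C\big(\|g\|_{C^a}\|\Phi\|_{C^1}^a+\|g\|_{C^1}\|\Phi\|_{C^a}+\|g\|_\infty\big). \tag{4}$$
Second, the inverse function theorem holds in $C^a$, $a>1$, with uniform bounds. Third, on interior subsets, any $\Phi\in C^r$ with $r>1$ has smooth approximations $\Phi_\lambda$ satisfying
$$\|\Phi_\lambda-\Phi\|_\infty\lesssim\lambda^{-r},\quad \|\nabla(\Phi_\lambda-\Phi)\|_\infty\lesssim\lambda^{1-r},\quad \|\Phi_\lambda\|_{C^a}\lesssim\lambda^{a-r}\ \ (a>r), \tag{5}$$
with constants proportional to $\|\Phi\|_{C^r}$.

### A.1 Proofs of Theorem 2.1 and Corollary 2.1

**Lemma A.1.** *Let $W$ and $\Phi$ be smooth on $\mathbb R^{d+1}$, with $\partial_{\mathbf e}\Phi\ge1/2$. Suppose that $W$, $\partial_{\mathbf e}\Phi$ and all their derivatives are bounded. Let $\mu$ be a compactly supported signed measure with $\|\mu\|\le b$ and $\|(\tau_\delta-I)^K\mu\|\le b\delta^s$ for all $\delta>0$, where $0<s<K$. Then*
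$$\Big|\int We^{i\lambda\Phi}d\mu\Big|\le C(W,\Phi,K)\,b\,\lambda^{-s},\qquad\lambda\ge1.$$

*Proof.* Define the Steklov mean
$$\mu_\delta=\sum_{j=1}^K(-1)^{j+1}\binom Kj\int_{[0,1]^K}\tau_{j\delta(t_1+\dots+t_K)}\mu\,dt.$$
The measure $\mu-\mu_\delta$ is an average of $K$th differences of $\mu$. The derivative $\partial_{\mathbf e}^K\mu_\delta$ is a linear combination of the measures $(j\delta)^{-K}(\tau_{j\delta}-I)^K\mu$. Hence
$$\|\mu-\mu_\delta\|\le C_Kb\delta^s,\qquad\|\partial_{\mathbf e}^K\mu_\delta\|\le C_Kb\delta^{s-K},\qquad\|\mu_\delta\|\le C_Kb.$$
By the product rule,
$$We^{i\lambda\Phi}=\partial_{\mathbf e}^K\{W(i\lambda\partial_{\mathbf e}\Phi)^{-K}e^{i\lambda\Phi}\}+\lambda^{-1}W_1e^{i\lambda\Phi},$$
where $W_1$ and its derivatives are bounded uniformly in $\lambda\ge1$. Iterating $K$ times gives $We^{i\lambda\Phi}=\partial_{\mathbf e}^KB_1+B_2$, with $B_1$ and $B_2$ uniformly $O(\lambda^{-K})$. Integrate against $\mu_\delta$, integrate by parts, and take $\delta=1/\lambda$. ∎

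*Proof of Theorem 2.1.* For each $\phi$, choose $\chi_\phi\in C_c^\infty(0,1)$ equal to one at every $t$ such that $|t-v|\le v(1-v)/2$ for some $(v,u)\in\operatorname{supp}\phi$. Let $r_k\uparrow s+1$.

Given $\Theta_{k-1}$, let $C_k$ be the larger of the constants in Lemma A.1 for $\Phi=\Theta_{k-1}$ and $W=\phi_k$ or $W=\chi_{\phi_k}(\Theta_{k-1})$. As $\lambda_k\to\infty$, the increment $\Theta_k-\Theta_{k-1}$ has $C^r$ norm $O(\alpha_k\lambda_k^{r-1})$, which tends to zero for $r<s+1$. We can therefore take $\lambda_k$ so large that:

- $\log\lambda_k\ge k\max(C_k,1)$;
- the increment has norm at most $2^{-k}\delta_0$ in both $C^{r_0}$ and $C^{r_k}$;
- its absolute value is at most $2^{-k-1}v(1-v)$ for $0<v<1$, and at most $2^{-k}\min_{j<k}\alpha_j^2/\lambda_j$.

These choices do not involve the model. They give the stated regularity, and also
$$\partial_v\Theta_k\ge\tfrac12,\quad\partial_{\mathbf e}\Theta_k\ge\tfrac12,\quad|\Theta_k-v|\le\tfrac12v(1-v),\quad\|\Theta-\Theta_k\|_\infty\le\alpha_k^2/\lambda_k. \tag{6}$$
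In particular, Lemma A.1 applies at the next step of the recursion.

(i) Since $\partial_v\Theta\ge1/2$, $S$ is strictly increasing in $Y$. Put $\xi=(V-U_1,U_2,\dots,U_d)$. Under $P$, the law of $(U,\xi_1)$ is absolutely continuous with respect to the product of the law of $U$ and the measure that adds a unit mass at zero to Lebesgue measure. By Assumption A.1, $U_1$ therefore has no atoms given $\xi$. For fixed $\xi$, $S$ is strictly increasing in $U_1$, because $\partial_{\mathbf e}\Theta\geq 1/2$. So $H$ is continuous and $R$ is uniform.

(ii) Fix $\phi$, and consider $k$ with $\phi_k=\phi$. Put $g_k(t)=\chi_\phi(t)\cos(\lambda_kt)$. On the support of $\phi$, both $\chi_\phi(\Theta_k)$ and $\chi_\phi(\Theta_{k-1})$ equal one. Elsewhere $\Theta_k=\Theta_{k-1}$. Taylor's formula and the last bound in (6) give, uniformly,
$$g_k(\Theta)=\chi_\phi(\Theta_{k-1})\cos(\lambda_k\Theta_{k-1})-\frac{\alpha_k}2\phi+\frac{\alpha_k}2\phi\cos(2\lambda_k\Theta_{k-1})+O(\alpha_k^2).$$
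By (6), the two oscillating terms vanish unless $v$ lies in a compact subinterval of $(0,1)$ that depends only on $\phi$. Apply Lemma A.1 to $\chi(v)\mu$, where $\mu=Q-P$ and $\chi=1$ on that subinterval. This yields
$$\int g_k(\Theta)\,d\mu=-\frac{\alpha_k}2\int\phi\,d\mu+O(C_k\lambda_k^{-s})+O(\alpha_k^2).$$
Since $C_k\lambda_k^{-s}\le\alpha_k/k$, formula (3) follows.

(iii) Suppose that $R$ is uniform under $Q$. Then $Q(S\le t)$ lies between $Q\{R<H(t)\}$ and $Q\{R\le H(t)\}$, so it equals $H(t)$. By (3), $\int\phi\,d\mu=0$ for every $\phi$ in the list. Hence $\mu=0$. The converse is (i).

For the last assertion, take $K=1$ and $\alpha_k=1/\log\lambda_k$. Replace the Hölder norms in the recursion by the sup norms of the function and its first derivatives. The proof is unchanged, because $C_k\lambda_k^{-s}\le\lambda_k^{-s}\log\lambda_k=o(\alpha_k)$ for every $s>0$. ∎

*Proof of Corollary 2.1.* Let $Z_i$ be computed at $\boldsymbol\beta^*$. By dominated convergence,
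$$\mathrm E\sup_{|\boldsymbol\beta-\boldsymbol\beta^*|\le\eta}|Z_i(\boldsymbol\beta)-Z_i|\to0\quad\text{as }\eta\to0.$$
Thus $n^{-1}\sum_i|\hat Z_i-Z_i|\to0$ in probability, and the empirical law of the $\hat Z_i$ converges weakly in probability to $Q$.

The function $\hat H$ is the distribution function of $\Theta\{\max(V^*,\hat U_{J1}),\hat U_J\}$, where $V^*$ is uniform and $J$ is an independent uniform index. It therefore converges weakly in probability to $H$. The convergence is uniform because $H$ is continuous. So the empirical law of the $\hat R_i$ converges to the law of $H(S)$ under $Q$. Apply Theorem 2.1(iii). ∎

### A.2 Proof of Theorem 2.2

We first record an identity. Let $\partial_v\Theta>0$ on a convex open set, and let $q(\cdot,u)$ be the inverse of $\Theta(\cdot,u)$. If $\Lambda$ is continuously differentiable with compact support in that set, then $\nu=\partial_v\Lambda$ satisfies
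$$\int\nu(v,u)\,dv=0,\qquad\int1(\Theta\le t)\,\nu\,dz=\int\Lambda\{q(t,u),u\}\,du. \tag{7}$$
The last integrand is taken to be zero where $q$ is undefined.

*Step 1: reduction.* Put $r=s+1$. Shrink $O$ to a ball on which each $\partial_vS_j$ vanishes either everywhere or nowhere. Statistics of the first kind depend only on $u$ there. By (7) they are unaffected by $\nu$, so we discard them. After changing signs, the others have $\partial_vS_j>0$.

Shrink again so that each pair of gradients is parallel either everywhere or nowhere. In the first case one statistic is locally a function of the other, and it too can be discarded after a further shrinking. Move the origin to the center of the ball. Normalize so that $S_j(0)=0$ and the gradients $n_j=\nabla S_j(0)$ are pairwise nonparallel unit vectors.

Write $T_j\Lambda(t)$ for the last integral in (7) with $\Theta=S_j$. We seek functions $\Lambda\in C^r$ with $T_j\Lambda=0$ for every $j$.

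*Step 2: cutoffs.* Choose $\theta>0$ with $(1+\theta)|n_i\cdot n_j|<1$ for all $i\ne j$. Let $I=[-\rho,\rho]$ and $L_j=\{tn_j:|t|\le(1+\theta)\rho\}$. For small $\rho$ we have $S_j(L_j)\supset I$, and $|S_i|<\rho$ on $L_j$ for $i\ne j$.

Since $d+1\ge2$, there is a ball $O_0$ whose closure misses the segments and on which all $|S_i|<\rho$. Choose smooth functions $\chi_j\ge0$ that are positive on $L_j$ and have compact support in
$$\{z\in O:|S_i(z)|<\rho\text{ for all }i\ne j\}\setminus\overline{O_0}.$$

Let $E$ be the Banach space of $C^r$ functions on $\mathbb R$ that vanish outside $I$. For $\mathbf g\in E^m$, set
$$\Lambda_{\mathbf g}=\sum_j\chi_j\,g_j(S_j),\qquad\mathcal T\mathbf g=(T_i\Lambda_{\mathbf g})_{i\le m}.$$
By the choice of supports, $\mathcal T$ is a bounded operator on $E^m$. Its $i$th diagonal entry is multiplication by $T_i\chi_i$. This function is $C^r$ and strictly positive on $I$, so the diagonal part of $\mathcal T$ is invertible.

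*Step 3: the off-diagonal entries are compact.* Each has the form
$$\mathcal Kg(t)=\int a(t,u)\,g\{\Phi(t,u)\}\,du,\qquad\Phi(t,u)=S_j\{q_i(t,u),u\},$$
where $a$ and $\Phi$ are $C^r$ and $a$ has compact support. Because $\nabla S_i$ and $\nabla S_j$ are not parallel, $\nabla_u\Phi\ne0$.

Write $r=k+\gamma$, with $k\ge1$ and $0<\gamma\le1$. Any derivative of $\mathcal Kg$ of order at most $k$ is a sum of terms $\int a_l\,g^{(l)}(\Phi)\,du$, with $l\le k$ and $a_l\in C^\gamma$ compactly supported. Using a partition of unity, replace one coordinate of $u$ by $\Phi$. The Jacobian is $C^\gamma$, so each term becomes $\int b_l(t,w)g^{(l)}(w)\,dw$ with $b_l\in C^\gamma$ compactly supported. Consequently
$$\|\mathcal Kg\|_{C^r}\le C\max_{l\le k}\|g^{(l)}\|_\infty.$$
By the Arzelà–Ascoli theorem, $\mathcal K$ is compact on $E$.

*Step 4: conclusion.* The operator $\mathcal T$ is the sum of an invertible and a compact operator, so its range has finite codimension. Hence infinitely many linearly independent $\Lambda_0\in C_c^\infty(O_0)$ satisfy $(T_i\Lambda_0)_i=\mathcal T\mathbf g$ for some $\mathbf g$.

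For each of them, $\Lambda=\Lambda_0-\Lambda_{\mathbf g}$ has $T_i\Lambda=0$ for all $i$ and equals $\Lambda_0$ on $O_0$. The functions $\nu=\partial_v\Lambda\in C^s$ are linearly independent, since $\partial_v$ is injective on compactly supported functions. The density of $P$ is bounded below on $O$, so $dP+t\nu\,dz$ is nonnegative for small $t$. The remaining claims follow from (7). ∎

### A.3 Proof of the upper bounds in Theorem 3.1(i)

Let $h\to0$, with $1/h$ a multiple of a fixed integer $K_0>s+6$. Put $A=h^{s+d/2}$ and $\ell=\log(1/h)$, and fix a small $\eta>0$. We use the coordinates $(v,\xi)\in[0,1]^D$, where $\xi=(v-u_1,u_2,\dots,u_d)$. All bounds are uniform in $Q$.

*Step 1: the residual.* Divide $[0,1]^d$ into $J=h^{-d}$ cubes. Let $\varphi_j$ be the rescaling to the $j$th cube of a fixed nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $0\le\varphi\le1$.

Take cutoffs $\chi$ and $\chi_1$ with values in $[0,1]$ and $k$th derivatives $O(h^{-k})$. Let $\chi$ equal one on $[3h,1-3h]$ and be supported in $[2h,1-2h]$. Let $\chi_1$ equal one on the latter interval and be supported in $[h,1-h]$. Choose integers
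$$\Delta=\lceil h^{d-\kappa-\eta}\rceil,\qquad\lambda=J\Delta,\qquad k_j=\lambda+j\Delta,\qquad B=\lceil h^{-1-\eta/2}\rceil.$$
By the definition of $\kappa$,
$$\lambda\asymp h^{-\kappa-\eta},\qquad\Delta\ge h^{-1-\eta},\qquad\lambda^{-s}\le\lambda^{-(s+1-r)}\le Ah^{\eta(s+1-r)}. \tag{8}$$
Set $a=\lambda^{-r}/\ell$ and
$$b(t,\xi)=a\chi(t)\sum_{j=1}^J\varphi_j(\xi)\sin(2\pi k_jt).$$
Define $\Theta$ implicitly by $v=\Theta+b(\Theta,\xi)$. The $\varphi_j$ have disjoint supports, so $\|b\|_{C^r}\lesssim1/\ell$. It follows that $\|\Theta-v\|_{C^r}\to0$, and that $\Theta\in\mathcal S_r$ for small $h$. The density of $S$ is uniformly bounded under $P$ and under $Q$.

*Step 2: the signal.* Let $T(t)=(Q-P)(S\le t)$ and $T_0(t)=(Q-P)(V\le t)$. Since $\nu$ and $\nu_0$ are $C^s$, we have $\|T_0'\|_{C^s[0,1]}\lesssim1$. The perturbation $b$ vanishes on the zeros, where $\xi_1=0$. Therefore
$$T(t)-T_0(t)=\int\!\!\int_t^{t+b(t,\xi)}\nu(v,\xi)\,dv\,d\xi=a\sum_jy_j(t)\sin(2\pi k_jt)+\mathcal E(t), \tag{9}$$
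where $y_j(t)=\chi(t)\int\varphi_j(\xi)\nu(t,\xi)\,d\xi$ and $\mathcal E$ is the remainder. Write $\sigma=\|\nu\|_{L^2}$. We claim that
$$\sigma^2\lesssim h^{-d}\sum_j\|y_j\|_{L^2}^2+h^{2s}. \tag{10}$$

Tile $[0,1]^D$ by blocks of side $K_0h$. On each block, $\nu$ is within $O(h^s)$ of a polynomial of degree less than $s$. On the space of such polynomials $\Pi$, consider the quadratic form
$$\sum_{\mathbf j\in\{0,\dots,K_0-1\}^d}\int_3^{K_0-3}\Big\{\int\varphi(\xi-\mathbf j)\Pi(t,\xi)\,d\xi\Big\}^2dt.$$
It is positive definite, because convolution with $\varphi$ is injective on polynomials, and a polynomial of degree less than $K_0$ that vanishes on the grid is zero. The form therefore dominates a multiple of $\int_{[0,K_0]^D}\Pi^2$. Rescaling and summing over blocks gives (10).

Since $\|Q-P\|\le2\sigma$, there is a constant $C_0$ such that every $Q\in\mathcal Q(C_0h^s)$ satisfies
$$\sigma\ge h^s,\qquad\Big(\sum_j\|y_j\|_{L^2}^2\Big)^{1/2}\gtrsim h^{d/2}\sigma\ge A. \tag{11}$$

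We now bound the remainder for such $Q$. If $s\le1$, then $\|\mathcal E\|_{L^2}\lesssim a^{1+s}\le a\lambda^{-s}=o(aA)$ by (8). If $s>1$, the same local polynomials give $\|\partial_v\nu\|_{L^2}\lesssim\sigma/h+h^{s-1}\lesssim\sigma/h$. Minkowski's inequality then gives $\|\mathcal E\|_{L^2}\lesssim a^2\sigma/h\le ah^d\sigma$. In both cases,
$$\|\mathcal E\|_{L^2}=o(ah^{d/2}\sigma). \tag{12}$$

*Step 3: separating the channels.* Hats now denote Fourier coefficients on $[0,1]$. For $g\in C^s[0,1]$, $\tilde\chi\in\{\chi,\chi_1\}$ and $m\ge B$,
$$\Big(\sum_{|k|\ge m}|\widehat{\tilde\chi g}(k)|^2\Big)^{1/2}\lesssim\|g\|_{C^s}\,m^{-s}. \tag{13}$$
To see this, take a step $\delta\le1/B$, so that $\delta/h\le\delta^{\eta/(2+\eta)}$. By the Leibniz rule for differences, a difference of $\tilde\chi g$ of large fixed order $K'$ is bounded by a multiple of
$$\|g\|_{C^s}\{\delta^s+(\delta/h)^{K'-\lceil s\rceil}\}\lesssim\|g\|_{C^s}\delta^s.$$
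Jackson's theorem bounds the error of trigonometric approximation of degree less than $m$ by a multiple of this modulus at $1/m$ (DeVore and Lorentz, 1993, Chapter 7). This gives (13). For $y_j$, the bound is $O(h^dm^{-s})$.

Let $\mathcal F=\{k_j+l:1\le j\le J,\ |l|\le B\}$. These frequencies are distinct and of order $\lambda$, and $|\mathcal F|\lesssim h^{-D-\eta}$. At $k_j+l$, the Fourier coefficient of the sum in (9), multiplied by $2i$, is
$$\hat y_j(l)+\sum_{j'\ne j}\hat y_{j'}\{(j-j')\Delta+l\}-\sum_{j'}\hat y_{j'}(k_j+k_{j'}+l).$$
We bound the three terms in $\ell^2(\mathcal F)$.

- The first has norm at least $ch^{d/2}\sigma-Ch^{d/2}B^{-s}\gtrsim h^{d/2}\sigma$, by (11) and (13).
- In the second, group the indices by $m\le|j-j'|<2m$, with $m\le J$ dyadic. By the Cauchy–Schwarz inequality and (13), one group has squared norm $O\{mJh^{2d}(m\Delta)^{-2s}\}$. This expression is largest at $m=1$ or $m=J$. The total norm is thus $O\{\ell(h^{d/2}\Delta^{-s}+\lambda^{-s})\}$, which is $o(A)$ by (8).
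- The third has norm $O(Jh^d\lambda^{-s})=o(A)$, by the same argument.

Together with (12), these bounds show that the Fourier coefficients of $T-T_0$ on $\mathcal F$ have norm at least $caA$.

For $k\in\mathcal F$, put $\theta_k=(\mathrm E_Q-\mathrm E_P)\{\chi_1(S)e^{-2\pi ikS}\}$. Since $\chi_1=1$ on the support of $T-T_0$,
$$\theta_k=\widehat{\chi_1T_0'}(k)+2\pi ik\,\widehat{(T-T_0)}(k).$$
By (13) and (8), the first term has norm $O(\lambda^{-s})=o(\lambda aA)$. On the other hand, integration by parts gives $\theta_k=2\pi ik\,\widehat{\chi_1T}(k)-\widehat{\chi_1'T}(k)$. Hence
$$\lambda aA\lesssim|\theta|\lesssim\lambda\|T\|_\infty. \tag{14}$$

*Step 4: the tests.* By (14), $\|T\|_\infty\ge caA$. The Kolmogorov–Smirnov distance between an empirical distribution function and the true one is $O_p(n^{-1/2})$, uniformly over distributions. A band of half-width $caA/2$ therefore succeeds if $na^2A^2\to\infty$.

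For the unrestricted test, let $G_i$ be the vector of real and imaginary parts of $\chi_1(S_i)e^{-2\pi ikS_i}$, $k\in\mathcal F$, centered under $P$. By Parseval's identity and the bounded density of $S$, its covariance matrix has bounded operator norm. The statistic
$$\frac1{n(n-1)}\sum_{i\ne i'}G_i^\top G_{i'}$$
has mean $|\theta|^2$ and variance $O(|\theta|^2/n+|\mathcal F|/n^2)$. By Chebyshev's inequality and (14), thresholding it succeeds if $n\lambda^2a^2A^2/|\mathcal F|^{1/2}\to\infty$.

Choose $h\asymp n^{-\gamma/s}$ with $C_0h^s\le n^{-\gamma}$. For small enough $\eta$, the condition for the band holds when $\gamma<\gamma_{\rm band}$, and the condition for the unrestricted test holds when $\gamma<\gamma_{\rm all}$. ∎

### A.4 Proof of the lower bounds in Theorem 3.1

All constants below are uniform over $\Theta\in\mathcal S_r$. Fix a closed cube $B_0\subset\{u_1<v<1,\ u\in\mathcal U\}$. Let $B_1$ be a concentric cube of side $\rho$, with base $\mathcal U_1$ in the $u$ coordinates. Let $I$ be the $\rho$-neighborhood of the interval $\Theta(B_1)$.

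For a small fixed $\rho$, the equation $\Theta(q,u)=t$ has a solution with $(q(t,u),u)$ in the interior of $B_0$, for all $t\in I$ and $u\in\mathcal U_1$. The $C^r$ norm of $q$ is bounded. The absolutely continuous part of the null law of $S$ has density $H'\ge c$ on $I$.

*Proof of (ii).* Take $\Lambda=w(u)g(\Theta)$ on $B_0$. Here $w\in C_c^\infty(\mathcal U_1)$ is fixed and nonzero with $\int w=0$, and $g$ is a translate of a fixed smooth bump, supported inside $I$. By (7), $\nu=\partial_v\Lambda$ leaves the law of $S$ unchanged. Its $C^s$ norm is uniformly bounded because $r\ge s+1$, and $\|\nu\|_{L^1}=\|w\|_{L^1}\|g'\|_{L^1}$. A small fixed multiple of $\nu$ gives the required $Q$. ∎

*Proof of the lower bounds in (i).* Keep the notation $A=h^{s+d/2}$ and $\ell=\log(1/h)$. We remove the low frequencies of the QQ curve by linear constraints, cancel the middle frequencies by a smooth correction, and show that the rest is undetectable.

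*Step 1: bumps.* Place $N\asymp h^{-D}$ bumps
$$\Lambda_i(z)=\ell^{-1}h^{s+1}\Psi\{(z-z_i)/h\}$$
in distinct cells of a grid of side $h$ in $B_1$, where $\Psi$ is fixed, smooth and nonzero. Put $g_i(t)=\int\Lambda_i\{q(t,u),u\}\,du$. Since $q$ is Lipschitz, an interval of length $O(h)$ meets the supports of only $O(h^{-d})$ of the $g_i$.

Consider an interval of length $\delta\lesssim h^D$. Replace $q(\cdot,u)$ there by its Taylor polynomial, whose error is $O(\delta^r)$. This changes $g_i$ by $O(\ell^{-1}h^{s+d}\delta^r)$. Next, replace $\Psi$ by its Taylor polynomial of degree $\lceil2r\rceil$ in the first argument. That argument varies by $O(\delta/h)=O(\delta^{1/2})$, so the new error is no larger. Thus $g_i$ is within $O(\ell^{-1}h^{s+d}\delta^r)$ of a polynomial of bounded degree.

Take a compactly supported orthonormal wavelet $\psi$ with more than $s+2$ derivatives, orthogonal to all polynomials of that degree (Daubechies, 1992). Let $c_{lk}(g)$ be the coefficient of $\psi(2^lt-k)$ in the expansion of $g$. Choose $l_0$ with $2^{l_0}\asymp N$ such that at most $N/4$ scaling functions of level $l_0$ meet $I$. For $l\ge l_0$, the two preceding paragraphs give
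$$\sum_ic_{lk}(g_i)^2\lesssim h^{-d}(\ell^{-1}h^{s+d}2^{-lr})^2=\ell^{-2}A^22^{-2lr}. \tag{15}$$

*Step 2: low frequencies.* For $\zeta\in\mathbb R^N$, put $g_\zeta=\sum_i\zeta_ig_i$. Let $E_0$ be the subspace on which all scaling coefficients of $g_\zeta$ at level $l_0$ vanish. Its dimension is at least $3N/4$.

Let $\zeta$ be standard Gaussian on any subspace of $E_0$ of dimension at least $N/2$. Only $O(2^l)$ coefficients at level $l$ can be nonzero. By (15), Gaussian tail bounds and a union bound, with probability tending to one,
$$\max_i|\zeta_i|\le C\sqrt\ell,\qquad|\zeta|^2\ge N/4,\qquad|c_{lk}(g_\zeta)|\le C\sqrt l\,\ell^{-1}A2^{-lr}\ \text{ for all }l\ge l_0\text{ and }k. \tag{16}$$

*Step 3: middle frequencies.* Let
$$l_1=\max\{l_0,\lfloor\log_2A^{-1/(s+1-r)}\rfloor\},\qquad\lambda=2^{l_1}\asymp h^{-\kappa}.$$
Write $g_\zeta=g^-+g^+$, where $g^-$ contains the levels $l_0\le l<l_1$. Since $l_0\asymp l_1\asymp\ell$ and $1<r<s+1$, summing geometric series on the event (16) gives
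$$\|g^+\|_\infty=o(A\lambda^{-r}),\qquad\|(g^+)'\|_\infty=o(A\lambda^{1-r}),$$
$$\|g^-\|_{C^1}=o(A),\qquad\|(g^-)''\|_\infty=o(A\lambda),\qquad\|g^-\|_{C^{s+1}}=o(A\lambda^{s+1-r}).$$
By the choice of $l_1$, either $g^-=0$ or $A\lambda^{s+1-r}\le1$.

Fix $w\in C_c^\infty(\mathcal U_1)$ with $\int w=1$, and take $\Theta_\lambda$ from (5) on $B_0$. Define
$$\nu_\zeta=\partial_v\Big\{\sum_i\zeta_i\Lambda_i-w(u)\,g^-(\Theta_\lambda)\Big\}.$$
This is linear in $\zeta$. For small $h$, the function in braces has compact support in the interior of $B_0$, and we extend it by zero.

On the event (16), inequalities (4) and (5) give $\|\nu_\zeta\|_{C^s}=o(1)$. Also $\sum_i|\zeta_i|\ge|\zeta|^2/\max_i|\zeta_i|\gtrsim N/\sqrt\ell$, so
$$\|\nu_\zeta\|_{L^1}\ge ch^s\ell^{-3/2}-o(A)\ge h^s\ell^{-2}.$$
Hence $dQ_\zeta=dP+\nu_\zeta\,dz$ belongs to $\mathcal Q(h^s\ell^{-2})$.

By (7), the function $T_\zeta(t)=\int1(\Theta\le t)\,\nu_\zeta\,dz$ is supported in $I$. There it equals
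$$T_\zeta(t)=g^+(t)+\int w(u)\big[g^-(t)-g^-\{t+\varrho(t,u)\}\big]\,du,$$
where $\varrho(t,u)=(\Theta_\lambda-\Theta)\{q(t,u),u\}$. By (5), $|\varrho|\lesssim\lambda^{-r}$ and $|\partial_t\varrho|\lesssim\lambda^{1-r}$. On the event (16) we obtain
$$\|T_\zeta\|_\infty\lesssim A\lambda^{-r},\qquad\|T_\zeta'\|_\infty\lesssim A\lambda^{1-r}. \tag{17}$$
From now on, choose $h$ so that $h^s\ell^{-2}=n^{-\gamma}$.

*Step 4: bands.* Let $\gamma>\gamma_{\rm band}$, and fix any $\zeta$ satisfying (16). By (17), $\sqrt n\|T_\zeta\|_\infty\to0$, so $\sqrt n\sup|H_n-H|=O_p(1)$ under $Q_\zeta$.

At the midpoint of $I$, $H$ is bounded away from zero and one. By the central limit theorem, a band whose size tends to zero must have $\sqrt n\,c_n\to\infty$. Its power against $Q_\zeta$ then tends to zero.

*Step 5: arbitrary tests.* On $E_0$, define the positive semidefinite form
$$\Gamma(\zeta,\tilde\zeta)=\int_IT_\zeta'\,T_{\tilde\zeta}'/H'.$$
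For $\zeta$ standard Gaussian on $E_0$, the Paley–Zygmund inequality shows that $\Gamma(\zeta,\zeta)\ge\operatorname{tr}\Gamma/2$ with probability at least $1/12$. This event meets (16), so (17) gives $\operatorname{tr}\Gamma\lesssim A^2\lambda^{2-2r}$.

Let $E_1$ be the span of the eigenvectors belonging to the $\lceil N/2\rceil$ smallest eigenvalues $\omega_j$ of $\Gamma$. Each of these is at most $4\operatorname{tr}\Gamma/N$. If $\gamma>\gamma_{\rm all}$, then
$$n^2\sum_j\omega_j^2\lesssim\frac{(nA^2\lambda^{2-2r})^2}{N}\asymp\big(nh^{2s+d+2(r-1)\kappa+D/2}\big)^2\to0.$$

Draw $\zeta$ from the standard Gaussian law on $E_1$, conditioned on (16). Let $\mathcal L$ be the likelihood ratio of the resulting mixture law of $(S_1,\dots,S_n)$ to its null law. Then $\mathrm E_P\mathcal L^2$ is the mean of $\{1+\Gamma(\zeta,\tilde\zeta)\}^n$ over two independent draws. The quantity $1+\Gamma(\zeta,\tilde\zeta)$ is nonnegative, being the null expectation of a product of two likelihood ratios. Removing the conditioning gives
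$$\mathrm E_P\mathcal L^2\le\{1+o(1)\}\,\mathrm E\,e^{n\Gamma(\zeta,\tilde\zeta)}=\{1+o(1)\}\prod_j(1-n^2\omega_j^2)^{-1/2}\to1.$$
The total variation distance between the mixture and the null law therefore tends to zero, uniformly over $\Theta\in\mathcal S_r$. The mixture is supported on $\mathcal Q(n^{-\gamma})$, so $n^{-\gamma}$ is not detectable. ∎
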